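# Crossings: Random Paths to the Diagonal Determine the Worst-Case Error of One-Step Flows

Claude

*Autonomous unpublished manuscript*

| Time sampler | Bound of [1] | Lipschitz | $C^s$ | Analytic |
|---|---|---|---|---|
| Logit-normal | $\infty$ | $\sim 2A\,h_\varepsilon$ | $\asymp h_\varepsilon^s$ | $\varepsilon\exp\big((2/\sigma^2+o(1))\log^2\Lambda\big)$ |
| + corner point or launch edge | $\infty$ | $\sim 2A\,h_\varepsilon$ | same | same |
| + landing strip of any length $<1$ | $\infty$ | $\sim \mathrm e^{-\mu}A\,h_\varepsilon$ | same | same |
| + isthmus with share $\pi_{\rm isth}$ | $\varepsilon/\sqrt{\pi_{\rm isth}}$ | $\sim\varepsilon/\sqrt{\pi_{\rm isth}}$ | $\sim\varepsilon/\sqrt{\pi_{\rm isth}}$ | $\sim\varepsilon/\sqrt{\pi_{\rm isth}}$ |

**Table 1. Worst-case one-step error at root-mean-square residual $\varepsilon\to0$.** The logits of the times have mean $\mu$ and standard deviation $\sigma$. We write $\Lambda=\log(1/\varepsilon)$ and $h_\varepsilon=\exp(-\sigma\sqrt{2\Lambda})$. The Lipschitz column takes constant $A$ in both times and $\mu\ge0$. Every entry in the last three columns is both an upper and a lower bound.

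## Abstract

One-step flow maps are trained on a self-consistency residual at random pairs of start and end times. The bridge criterion of Yang et al. bounds the one-step error by this residual when the time sampler puts mass along the whole edge $t=1$. For every sampler with a density, including the logit-normal sampler of MeanFlow, that bound is infinite. We replace it by an identity that holds for every time sampler. Among models that are Lipschitz in time, the worst-case error equals the least cost of a *crossing*, a random path from the one-step pair to the diagonal. The bridge is one such path. For smoother models, we give necessary and sufficient conditions on the sampler for the error to vanish with the residual, to vanish polynomially, and to vanish linearly. For the logit-normal sampler at residual $\varepsilon$, the worst-case error with $s$ bounded time derivatives has order exactly $\exp(-s\sigma\sqrt{2\log(1/\varepsilon)})$, and we find the leading constant for $s=1$. No supervision island changes this order. Analytic dependence on time gives error $\varepsilon^{1-o(1)}$ without any bridge. All lower bounds also hold in Wasserstein distance.

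## 1 Introduction

Flow matching [5] carries a source distribution to the data by integrating a velocity field. Flow-map models [2, 3, 6] learn the transport between two times directly, and MeanFlow [4] does so from a self-consistency identity. Each training example enforces this identity at a pair $r\le t$ drawn from a time sampler $\pi$. One-step generation uses only the corner $(r,t)=(0,1)$.

How well training controls this corner depends on $\pi$. Yang et al. [1] showed that the error of a jump is the integral of the residual over its *bridge*, the segment of constant end time that leads from the pair to the diagonal. Their main theorem bounds the squared error by $C_\pi$ times the mean-square residual, where $C_\pi$ integrates the reciprocal of the training density on the bridge. Their *isthmus*, a share of uniform pairs on $t=1$, makes $C_\pi$ finite at the corner.

The theorem leaves the usual case open. A sampler with a density gives no mass to any row, so $C_\pi=\infty$ at every pair. As noted in [1], this makes the bound void without showing that the error is large. A network is regular in time, so pairs near the bridge still carry information. The question is how much.

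We answer it by letting the bridge bend. A path to the diagonal may change rows, pass through untrained regions, and be random. Each such path gives an error bound, and *the best of these bounds is exactly the worst-case error*.

Our contributions are as follows.

- **Criterion.** We determine the worst-case error over Lipschitz models for every sampler, pair and residual level (Thm. 1). The bridge criterion is the case of one straight path.
- **Thresholds.** For smoother models, we characterize the samplers that give convergence, a polynomial rate and a linear rate (Thm. 2). The last characterization is a converse to the bridge criterion.
- **Rates.** We give matching upper and lower bounds for the logit-normal sampler with arbitrary islands, from Lipschitz to analytic regularity (Thms. 3 and 4, Table 1).

## 2 Related work

**Error bounds for flow maps.** Boffi et al. [2, 3] bound the Wasserstein error by Eulerian and Lagrangian losses. The bridge criterion [1], the closest result to ours, weights the Eulerian argument by the time sampler. The same paper shows that a gap on the edge $t=1$ leaves an unrestricted model undetermined. For models Lipschitz in $t$, it bounds the corner error by the error on a nearby row. Its supplement is not public, so we compare with its main text and use no statement from the supplement.

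Wang et al. [7] prove finite-sample bounds for MeanFlow trained at one fixed end time. They also observe that a residual averaged over end times can miss a prescribed one. Yakovlev [8] proves finite-sample bounds for a Lagrangian loss at one fixed start time. Both works therefore train on a bridge. Convergence of stop-gradient dynamics is studied in [9, 10]. We know of no earlier sharp residual-to-error bound for general samplers or for the logit-normal sampler.

**Path families and extrapolation.** Thm. 1 adapts the duality between the modulus of a path family and probability measures on paths [11, 12], including its proof by a minimax theorem [13]. Here only horizontal motion is charged to the training measure, and regularity pays for the rest. Our worst-case error is a modulus of continuity in the sense of optimal recovery [15]. The upper bounds for smooth models use least-squares polynomial extrapolation, as in [16]. Bump functions and powers of the sinc function, which give our lower bounds, are classical tools of approximation theory.

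## 3 Analysis

### 3.1 Flow maps on the time triangle

We use the notation of [1]. Draw $x_0\sim q$ and $x_1\sim p$ independently in $\mathbb R^d$, and let $p_\tau$ be the law of $x_\tau=(1-\tau)x_0+\tau x_1$. Let $v(z,\tau)=\mathbb E[x_1-x_0\mid x_\tau=z]$, with flow $\Phi_{r\to t}$. Throughout, we assume that:

- $p$ and $q$ have finite second moments, and $q$ is not a point mass;
- $v$ is $C^1$ on $\mathbb R^d\times[0,1]$, and its trajectories exist on all of $[0,1]$;
- $z_\tau=\Phi_{0\to\tau}(z_0)$ has law $p_\tau$ when $z_0\sim q$.

The time triangle is $\mathcal T=\{0\le r\le t\le1\}$, with diagonal $\Delta$. Its *landing edge* is $t=1$ and its *launch edge* is $r=0$. A *time sampler* is any Borel probability measure $\pi$ on $\mathcal T$.

A *field* is a $C^1$ map $u:\mathbb R^d\times\mathcal T\to\mathbb R^d$. Its jump is $X_u(z,r,t)=z+(t-r)u(z,r,t)$. We regard its residual and its error as functions of $z_0$:

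$$
R(r,t)=\big[u-v-(t-r)(\partial_zu\,v+\partial_ru)\big](z_r,r,t),\qquad E(r,t)=X_u(z_r,r,t)-z_t .
$$

With $\|\cdot\|$ the norm of $L^2(q)$, put

$$
e(r,t)=\|E(r,t)\|,\qquad \ell(u)=\Big(\int\|R\|^2\,d\pi\Big)^{1/2}.
$$

Fix a pair $o=(r_0,t_0)$ with $r_0<t_0$. The *worst-case error* of a class $\mathcal F$ of fields is

$$
\omega(\varepsilon;\mathcal F)=\sup\{e(o):u\in\mathcal F,\ \ell(u)\le\varepsilon\}.
$$

The error $e(o)$ bounds the $W_2$ distance between the law of the jump and $p_{t_0}$.

The classes are defined by time derivatives of $E$. These are taken for each $z_0$ and are required to be continuous. Let $A_k=\max_{|\alpha|=k}\sup_{\mathcal T}\|\partial^\alpha E\|$, and fix $A>0$.

- $\mathrm{Lip}(L,M)$: $\|\partial_tE\|\le L$ and $\|\partial_rE\|\le M$ on $\mathcal T$.
- $\mathcal C^s$: $A_k\le A$ for $1\le k\le s$. In particular, $\mathcal C^1=\mathrm{Lip}(A,A)$.
- $\mathcal G^\gamma$, the Gevrey class of order $\gamma\ge1$: $A_k\le A^k(k!)^\gamma$ for all $k\ge1$. The case $\gamma=1$ is analytic.

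Since $\|v(z_\tau,\tau)\|^2\le\mathbb E|x_1-x_0|^2$, any jump with bounded first derivatives lies in some $\mathrm{Lip}(L,M)$ with finite $L$ and $M$. The higher classes also involve the smoothness of the true flow.

Let $\pi_{t_0}(r)$ be the density in $r$ of the absolutely continuous part of $\pi$ on row $t_0$. The constant of [1] is

$$
C_\pi=\int_{r_0}^{t_0}\frac{dr}{\pi_{t_0}(r)}\in(0,\infty].
$$

### 3.2 Residual along a path

A *path* is a Lipschitz curve $\xi:[0,1]\to\mathcal T$ that ends on $\Delta$. It starts at $o$ unless stated otherwise. All proofs are in the supplementary material below.

**Lemma 1 (Path identity).** *For every field and every path,*

$$
E(o)=\int_\xi R\,dr-\int_\xi\partial_tE\,dt .
$$

On a horizontal path this is the identity of [1]. The next lemma turns scalar functions on the triangle into fields. Let $\bar z$ be the mean of $p_{t_0}$ and $\varsigma^2>0$ its total variance.

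**Lemma 2 (Every profile occurs).** *Let $\phi$ be a smooth real function near $\mathcal T$ that vanishes on $\Delta$. There is a field with*

$$
E(r,t)=\phi(r,t)\,\frac{z_{t_0}-\bar z}{\varsigma}.
$$

*Its jump at $o$ samples $p_{t_0}$ dilated about the mean by the factor $1+\phi(o)/\varsigma$. If $\phi(o)\ge-\varsigma$, its $W_2$ error is exactly $|\phi(o)|$.*

We call $\phi$ the *profile* of this field. Every lower bound on $\omega$ below uses a profile with $\phi(o)\ge0$, so it holds in $W_2$ for every data law satisfying §3.1. If $\phi(o)\le\varsigma$, the profile $-\phi$ gives the same error as a contraction toward the mean. This is the loss of spread observed in [1].

### 3.3 Error bound

**Definition 1 (Crossing).** A *crossing* consists of a probability law $P$ on paths with a common Lipschitz constant, together with a function $j\in L^2(\pi)$. Its *traffic* is the measure $\nu(B)=\mathbb E_P\int_\xi\mathbf 1_B\,|dr|$. Its *resistance*, *gap* and *climb* are

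$$
\mathrm{Res}=\int j^2\,d\pi,\qquad \mathrm{Gap}=|\nu-j\pi|(\mathcal T),\qquad \mathrm{Climb}=\mathbb E_P\int_\xi|dt| .
$$

The measure $j\pi$ is the part of the horizontal motion that is charged to the training pairs. The gap is the part left over.

**Theorem 1 (Crossing criterion).** *Let $\pi$ be any time sampler and $L,M\in(0,\infty]$, with the convention $\infty\cdot0=0$. Every $u\in\mathrm{Lip}(L,M)$ and every crossing satisfy*

$$
e(o)\le\sqrt{\mathrm{Res}}\,\Big(\int_{\{j\ne0\}}\|R\|^2d\pi\Big)^{1/2}+M\,\mathrm{Gap}+L\,\mathrm{Climb}. \tag{1}
$$

*If $L<\infty$, then for every $\varepsilon>0$,*

$$
\omega\big(\varepsilon;\mathrm{Lip}(L,M)\big)=\inf_{\text{crossings}}\Big\{\varepsilon\sqrt{\mathrm{Res}}+M\,\mathrm{Gap}+L\,\mathrm{Climb}\Big\}. \tag{2}
$$

*The worst-case $W_2$ error has the same value.*

Suppose that $C_\pi<\infty$. Take the bridge as the only path, with $j=1/\pi_{t_0}$ on it and $j=0$ on the singular part of $\pi$ and off the bridge. Then $\mathrm{Res}=C_\pi$ and $\mathrm{Gap}=\mathrm{Climb}=0$, so (1) is the bridge criterion.

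Other crossings apply when $C_\pi=\infty$. For example, let $\pi$ be uniform on the slanted segment $t=1-\eta r$. No row has any mass, yet following the segment gives $e(0,1)\le\ell(u)+L\eta$.

The right side of (2) involves neither the data nor the dimension. Because it is an equality, no argument that uses only $L$, $M$ and $\ell(u)$ can improve it.

### 3.4 Consequences of smoothness

From now on $o=(0,1)$. For $0<h\le1$ and $0\le x\le1-h$, define

$$
Q_{x,h}=\{(r,t)\in\mathcal T\setminus\Delta:\ x\le r\le x+h,\ t\ge1-h\},\qquad m_\pi(h)=\inf_x\pi(Q_{x,h}).
$$

Thus $m_\pi(h)$ is the mass of the least trained cell of size $h$ along the landing edge.

**Theorem 2 (Three thresholds).** *Let $\pi$ be any time sampler, let $s\ge2$, and write $\omega(\varepsilon)=\omega(\varepsilon;\mathcal C^s)$. As $\varepsilon\to0$:*

1. *$\omega(\varepsilon)\to0$ if and only if $m_\pi(h)>0$ for every $h$.*
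2. *$\omega(\varepsilon)=O(\varepsilon^\theta)$ for some $\theta>0$ if and only if $m_\pi(h)\ge h^K$ for some $K$ and all small $h$.*
3. *$\omega(\varepsilon)/\varepsilon\to\sqrt{C_\pi}$, whether $C_\pi$ is finite or infinite.*

*Statement 3 holds for every pair $o$ and every class of §3.1.*

A bridge is therefore exactly the condition for a linear bound, even for analytic errors. Convergence and polynomial rates need only mass near the edge.

Statement 3 also settles how best to spend a share $\pi_{\rm isth}$ of the pairs when the base sampler has none on the landing edge. By Cauchy–Schwarz, $C_\pi\ge1/\pi_{\rm isth}$, with equality only for the uniform isthmus. It was noted in [1] that this choice minimizes their upper bound. It also minimizes the leading term of the actual worst-case error.

For densities, higher derivatives can be used quantitatively.

**Proposition 1 (Extrapolation to the corner).** *Let $k\ge1$ and $4k^2h\le1$. Suppose that $\pi\ge\beta\,dr\,dt$ on $\{h\le r\le t\le1-h\}$ for some $\beta>0$. Every field with $A_k<\infty$ satisfies*

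$$
e(0,1)\le72\Big(\frac{\ell(u)}{\sqrt{h\beta}}+A_k(11kh)^k\Big).
$$

## 4 Logit-Normal Sampling

Let $\pi_{\rm LN}$ be the law of the minimum and maximum of two independent times whose logits are $\mathcal N(\mu,\sigma^2)$.

**Definition 2 (Logit-normal sampler with islands).** This is a sampler $\pi=a\,\pi_{\rm LN}+\pi'$, where $a\in(0,1]$ and $\pi'$ is any nonnegative measure carried by $\Delta\cup\{r\le\delta\}$ for some $\delta<1$.

The definition covers the MeanFlow sampler with its diagonal pairs. It allows extra pairs at the corner, on the launch edge, on a square at the corner, or on an initial strip of the landing edge. Throughout this section, $\pi$ is such a sampler and

$$
\Lambda=\log(1/\varepsilon),\qquad h_\varepsilon=\exp\big(-\sigma\sqrt{2\Lambda}\big).
$$

The scale $h_\varepsilon$ tends to zero more slowly than any power of $\varepsilon$.

**Lipschitz models.** For $i\in\{0,1\}$, let

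$$
\kappa_i=\min_{\tau>0}\Big\{L\tau+i\,\frac M\tau+M\Big(\frac{\mathrm e^{-2\mu}}\tau-\tau\Big)_+\Big\}.
$$

**Theorem 3 (Exact asymptotics).** *Let $0<L,M<\infty$ and write $\omega(\varepsilon)=\omega(\varepsilon;\mathrm{Lip}(L,M))$. Every limit point of $\omega(\varepsilon)/h_\varepsilon$ as $\varepsilon\to0$ lies in $[\kappa_0,\kappa_1]$. Moreover:*

1. *If $\pi'$ is carried by the diagonal and the launch edge, the limit is $\kappa_1$.*
2. *If $\pi'$ dominates a positive multiple of length on a strip $[0,\delta']\times\{1\}$ with $\delta'>0$, the limit is $\kappa_0$.*
3. *If $\pi'$ is carried by the diagonal, then $\omega(\varepsilon;\mathrm{Lip}(L,\infty))=L$ for every $\varepsilon>0$.*

The three terms of $\kappa_1$ correspond to three parts of the best crossing. It descends to depth $\tau h_\varepsilon$, passes an untrained stretch next to the launch edge, and may pass a second one next to the diagonal. A landing strip removes the first stretch. The second lies near $(1,1)$, beyond the reach of every island.

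For $L=M=A$ and $\mu\ge0$, the constants are $\kappa_1=2A$ and $\kappa_0=\mathrm e^{-\mu}A$. Supervising the corner point thus leaves the leading term unchanged, and even a strip of length $0.99$ gains only a constant factor. Statement 3 shows that regularity in the end time alone gives no convergence for this sampler.

**Smooth models.**

**Theorem 4 (Sharp rates).** *As $\varepsilon\to0$, for every $s\ge1$ and $\gamma\ge1$,*

$$
\omega(\varepsilon;\mathcal C^s)\asymp\exp\big(-s\sigma\sqrt{2\Lambda}\big),\qquad
\omega(\varepsilon;\mathcal G^\gamma)=\varepsilon\exp\Big(\Big(\frac{(\gamma+1)^2}{2\sigma^2}+o(1)\Big)\log^2\Lambda\Big).
$$

*The constants in $\asymp$ depend only on $s$, $A$, $a$, $\mu$ and $\sigma$.*

No finite number of derivatives gives a polynomial rate. Every Gevrey class comes within a subpolynomial factor of the isthmus. When $\pi'$ is carried by the diagonal, the first lower bound is attained by a field whose jumps of length at most $1/2$ are all exact. One-step and multi-step samples can then disagree by the full worst-case order.

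**Rough data.** The faster rates rely on smoothness of the true flow. A smooth model alone is not enough.

**Proposition 2 (A fixed analytic model).** *Let $q=\mathcal N(0,1)$, and let $u^0$ be the exact field for data $\mathcal N(0,1)$. Let $\pi$ have the same start-time marginal as $\pi_{\rm LN}$. For all small $\varepsilon$, there is a data law $p$, with density between $\frac12$ and $\frac32$ times the Gaussian density, for which $\ell(u^0)\le\varepsilon$ and the one-step $W_2$ error is at least $c\,h_\varepsilon/\sqrt\Lambda$. Here $c>0$ depends only on $\mu$.*

The hypothesis on $\pi$ allows any share of pairs to be moved to the diagonal by resetting $t$ to $r$. The Lipschitz rate is thus attained, up to a factor $\sqrt\Lambda$, by a model that is itself an exact flow map.

## 5 Conclusion

For every time sampler, the worst-case error of a Lipschitz one-step flow is the cost of its cheapest crossing. A bridge is necessary and sufficient for a linear bound. Without one, the rate depends on regularity in time and on the mass along the entire landing edge, including its end at the diagonal.

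These are worst-case statements about the population residual, the same quantity that is used in [1]. They do not say which field stop-gradient training selects or how small it makes the residual. The rates of §4 are asymptotic, while Thm. 1 and Prop. 1 hold at every residual level.

## Supplementary material

Below, $C$ denotes a constant independent of $\varepsilon$ and $h$ that may change from line to line.

### S1 Proofs of Lemmas 1 and 2

**Lemma 1.** The chain rule gives $\partial_rE=(\partial_rX_u+\partial_zX_u\,v)(z_r,r,t)=-R$. Also $E=0$ on $\Delta$. For each $z_0$, integrate $dE=-R\,dr+\partial_tE\,dt$ along the path. ∎

**Lemma 2.** The variance $\varsigma^2$ is positive because the flow is injective and $q$ is not a point mass. The true field

$$
u^*(z,r,t)=\int_0^1v\big(\Phi_{r\to r+\theta(t-r)}(z),\,r+\theta(t-r)\big)\,d\theta
$$

is $C^1$ and has $E=0$. The quotient $\phi(r,t)/(t-r)=\int_0^1\partial_t\phi(r,r+\theta(t-r))\,d\theta$ is smooth on $\mathcal T$. Hence

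$$
u(z,r,t)=u^*(z,r,t)+\frac{\phi(r,t)}{t-r}\cdot\frac{\Phi_{r\to t_0}(z)-\bar z}{\varsigma}
$$

is a field, where the flow runs backward if $r>t_0$. Since $\Phi_{r\to t_0}(z_r)=z_{t_0}$, it has the stated error.

Its jump at $o$ returns $\bar z+(1+\phi(o)/\varsigma)(z_{t_0}-\bar z)$. The $W_2$ distances of this law and of $p_{t_0}$ from the point mass at $\bar z$ are $\varsigma+\phi(o)$ and $\varsigma$. By the triangle inequality, the $W_2$ error is at least $|\phi(o)|$. The coupling through $z_{t_0}$ attains this value. ∎

For this field, $\|\partial^\alpha E\|=|\partial^\alpha\phi|$ and $\|R\|=|\partial_r\phi|$. We may therefore work with profiles in place of fields.

### S2 Proof of Theorem 1

**Upper bound.** Apply Minkowski's inequality to Lemma 1 and average over $P$:

$$
e(o)\le\int\|R\|\,d\nu+L\,\mathrm{Climb}\le\int\|R\|\,|j|\,d\pi+M\,\mathrm{Gap}+L\,\mathrm{Climb}.
$$

Cauchy–Schwarz gives (1), and hence "$\le$" in (2).

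**Weights give fields.** Let $L<\infty$. For a continuous weight $g\ge0$ on $\mathcal T$, set

$$
|\xi|_g=\int_\xi\big(g\,|dr|+L\,|dt|\big).
$$

Let $d_g(r,t)$ be the infimum of $|\xi|_g$ over paths that start at $(r,t)$. The vertical path shows that $d_g(r,t)\le L(t-r)$.

**Lemma S1.** *If $0\le g\le M$ and $\int_{\mathcal T\setminus\Delta}g^2\,d\pi\le\varepsilon^2$, then $\omega(\varepsilon;\mathrm{Lip}(L,M))\ge d_g(o)$. The same bound holds for the worst-case $W_2$ error.*

*Proof.* Fix $\eta>0$ and let $\psi=(d_g-\eta)_+$, which vanishes near $\Delta$. By concatenating paths, $\psi$ changes by at most $\int g\,|dr|$ across a horizontal segment. It changes by at most $L$ times the length across a vertical segment.

Extend $\psi$ to $[0,1]^2$ by zero, and extend $g$ by reflection in $\Delta$. Then extend both to $\mathbb R^2$ by composing with the nearest-point projection onto the square. The two bounds on segments persist, and $g$ is uniformly continuous.

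Mollify $\psi$ at a small enough scale. The result $\phi$ is smooth and nonnegative, vanishes near $\Delta$, and satisfies

$$
|\partial_r\phi|\le\min(M,g+\eta),\qquad|\partial_t\phi|\le L,\qquad\phi(o)\ge d_g(o)-2\eta .
$$

Thus $\|\partial_r\phi\|_{L^2(\pi)}\le\varepsilon+\eta$. Apply Lemma 2 to $\varepsilon\phi/(\varepsilon+\eta)$ and let $\eta\to0$. ∎

**Weights give crossings.** Define the convex set

$$
\mathcal W=\{g\in C(\mathcal T):0\le g\le M,\ \|g\|_{L^2(\pi)}\le\varepsilon\},
$$

and let $d^*=\sup_{g\in\mathcal W}d_g(o)\le L$. By Lemma S1, it suffices to find crossings whose cost approaches at most $d^*$.

Fix $\eta\in(0,1)$ and put $c=\min(\varepsilon,M)$. For $g\in\mathcal W$, the weight $g'=(1-\eta)g+\eta c$ also lies in $\mathcal W$. Some path therefore has $|\xi|_{g'}\le d^*+\eta$. This path satisfies $|\xi|_g\le(d^*+\eta)/(1-\eta)$, and its length is at most

$$
N=\frac{d^*+1}{\min(\eta c,L)} .
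$$

After reparametrization at constant speed, it lies in the set $\Xi$ of $N$-Lipschitz paths. The set $\Xi$ does not depend on $g$ and is compact in the uniform topology.

The map $\xi\mapsto|\xi|_g$ is bounded and lower semicontinuous on $\Xi$. Indeed, if $\xi_n\to\xi$ uniformly, then $g(\xi_n)\to g(\xi)$ uniformly and $\dot\xi_n\to\dot\xi$ weakly in $L^2$. Weighted $L^1$ seminorms are weakly lower semicontinuous.

We use Sion's theorem [14] in the following form. Let $\mathcal K$ and $\mathcal W$ be convex subsets of topological vector spaces, with $\mathcal K$ compact. Let $F$ be convex and lower semicontinuous on $\mathcal K$, and concave and upper semicontinuous on $\mathcal W$. Then $\min_{\mathcal K}\sup_{\mathcal W}F=\sup_{\mathcal W}\min_{\mathcal K}F$.

Take $\mathcal K$ to be the probability measures on $\Xi$ with the weak topology, and $F(P,g)=\mathbb E_P|\xi|_g$. This function is affine in each argument, lower semicontinuous in $P$, and continuous in $g$ for the uniform norm. We obtain a law $P$ whose traffic $\nu$ satisfies

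$$
S+L\,\mathrm{Climb}\le\frac{d^*+\eta}{1-\eta},\qquad\text{where } S=\sup_{g\in\mathcal W}\int g\,d\nu . \tag{3}
$$

It remains to choose $j$. By rescaling $|g|$, every continuous $g$ satisfies

$$
\Big|\int g\,d\nu\Big|\le S\max\big(\|g\|_{L^2(\pi)}/\varepsilon,\ \|g\|_\infty/M\big).
$$

For $M<\infty$, embed $C(\mathcal T)$ in $L^2(\pi)\oplus C(\mathcal T)$ by $g\mapsto(g,g)$, and give the sum this maximum norm. The Hahn–Banach and Riesz theorems give $\nu=j\pi+\nu'$ with

$$
\varepsilon\|j\|_{L^2(\pi)}+M|\nu'|(\mathcal T)\le S .
$$

For $M=\infty$, the same argument in $L^2(\pi)$ alone gives this with $\nu'=0$. By (3), the crossing $(P,j)$ costs at most $(d^*+\eta)/(1-\eta)$. Let $\eta\to0$. ∎

### S3 Proof of Theorem 2

**Lemma S2.** *For every $s\ge1$ there is $c=c(s,A)>0$ such that*

$$
\omega(\varepsilon;\mathcal C^s)\ge c\,h^s\qquad\text{whenever }\varepsilon^2>m_\pi(h). \tag{4}
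$$

*If $s\ge2$ and $m_\pi(h)>0$, then*

$$
\omega(\varepsilon;\mathcal C^s)\le\frac{\varepsilon}{\sqrt{m_\pi(h)}}+2Ah. \tag{5}
$$

*Proof.* For (4), choose $x$ with $\pi(Q_{x,h})<\varepsilon^2$. Fix a smooth $\chi$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1/3,\infty)$. Set

$$
\phi(r,t)=c\,h^s\,\chi\Big(\frac{r-x}h\Big)\chi\Big(\frac{1-t}h\Big).
$$

On its support, $r\le1-2h/3$ and $t\ge1-h/3$, so $\phi$ vanishes near $\Delta$. For small $c$, all derivatives of orders $1$ to $s$ are at most $\min(A,1)$ in absolute value. On $\mathcal T$, the derivative $\partial_r\phi$ vanishes outside $Q_{x,h}$. Hence the residual is at most $\varepsilon$, while $\phi(0,1)=ch^s$.

For (5), fix $r$ and choose a cell with $r\in[x,x+h]$. The cell has mass at least $m_\pi(h)$, so it contains a point where $\|R\|\le\varepsilon/\sqrt{m_\pi(h)}$. That point differs from $(r,1)$ by at most $h$ in each coordinate. Both first derivatives of $R$ have norm at most $A$, so

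$$
\|R(r,1)\|\le\varepsilon/\sqrt{m_\pi(h)}+2Ah.
$$

Integrate over $r$ and use Lemma 1 on the landing edge. ∎

**Statement 1.** If $m_\pi(h)=0$ for some $h$, then (4) bounds $\omega$ below for all $\varepsilon>0$. Otherwise, let $\varepsilon\to0$ and then $h\to0$ in (5).

**Statement 2.** If $m_\pi(h)\ge h^K$, take $h=\varepsilon^{2/(K+2)}$ in (5). Conversely, suppose that $\omega(\varepsilon)\le C\varepsilon^\theta$ for small $\varepsilon$. Since $\omega\le A$, this holds for all $\varepsilon$ after enlarging $C$. Letting $\varepsilon^2\downarrow m_\pi(h)$ in (4) gives $ch^s\le C\,m_\pi(h)^{\theta/2}$, which is the required lower bound.

**Statement 3.** The straight crossing gives $\omega(\varepsilon)\le\varepsilon\sqrt{C_\pi}$. For the converse, let $\lambda$ be length on the bridge and put

$$
B=\sup\Big\{\int g\,d\lambda:\ g\text{ a polynomial in }(r,t),\ \|g\|_{L^2(\pi)}\le1\Big\}.
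$$

For such a $g$, the profile $\phi=\varepsilon\int_r^tg(\rho,t)\,d\rho$ is a polynomial, so it lies in any of our classes once $\varepsilon$ is small. Its residual is at most $\varepsilon$, and $\phi(o)=\varepsilon\int g\,d\lambda$. Thus $\liminf\omega(\varepsilon)/\varepsilon\ge B$.

If $B=\infty$, we are done. Otherwise, the Weierstrass and Riesz theorems give $\lambda=j\pi$ with $\|j\|_{L^2(\pi)}\le B$. Then $j\pi_{t_0}=1$ holds $\lambda$-almost everywhere, so

$$
C_\pi=\int j\,d\lambda=\int j^2\,d\pi\le B^2. \qquad∎
$$

### S4 Proof of Proposition 1

**Lemma S3.** *Let $H=(k^2+1)h$. Let $F$ be an $L^2(q)$-valued function on $[0,H]$ that is $C^k$ for each $z_0$, with $\|F^{(k)}\|\le B$. For $x\in[0,h]$,*

$$
\|F(x)\|\le\frac8{\sqrt h}\Big(\int_h^H\|F\|^2\Big)^{1/2}+8kB\frac{H^k}{k!}.
$$

*Proof.* Let $\varphi_n$ be the orthonormal Legendre polynomials of $[h,H]$, and let $K=\sum_{n<k}\varphi_n(x)\varphi_n$. Then $\int_h^HKf=f(x)$ for every polynomial $f$ of degree less than $k$.

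The affine map from $[h,H]$ to $[-1,1]$ sends $x$ into $[-1-2/k^2,-1]$. The standard Legendre polynomials satisfy $|P_n(\pm\cosh\theta)|\le\mathrm e^{n\theta}$ for $\theta\ge0$, by Laplace's integral. Since $1+2/k^2\le\cosh(2/k)$, for $n<k$ we get

$$
\varphi_n(x)^2\le\mathrm e^4\,\frac{2n+1}{k^2h}.
$$

Summing gives $\|K\|_{L^2[h,H]}\le8/\sqrt h$, and hence $\|K\|_{L^1[h,H]}\le8k$.

Let $f$ be the Taylor polynomial of $F$ at $x$ of degree $k-1$. Then $F(x)=\int KF-\int K(F-f)$ and $\|F-f\|\le BH^k/k!$. Apply Cauchy–Schwarz to the first integral and the $L^1$ bound to the second. ∎

Now put $T=A_kH^k/k!$, and note that $H\le2k^2h\le1/2$. Fix a row $t\in[1-H,1-h]$.

For $k\ge2$, apply Lemma S3 of order $k-1$ to $R(\cdot,t)$ and integrate over $[0,h]$. Since $k(k-1)h\le H$,

$$
\int_0^h\|R(r,t)\|\,dr\le8\Big(\int_h^t\|R(r,t)\|^2dr\Big)^{1/2}+8T .
$$

For $k=1$, this holds because the left side is at most $hA_1\le T$. Lemma 1 on the row then gives

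$$
e(0,t)\le9\Big(\int_h^t\|R(r,t)\|^2dr\Big)^{1/2}+8T .
$$

Apply Lemma S3 of order $k$ to $F(x)=E(0,1-x)$ at $x=0$, and insert the last bound:

$$
e(0,1)\le\frac8{\sqrt h}\Big(\frac{9\,\ell(u)}{\sqrt\beta}+8Tk\sqrt h\Big)+8kT=72\Big(\frac{\ell(u)}{\sqrt{h\beta}}+kT\Big).
$$

Finally, $k\le2^k$ and $k^k/k!\le\mathrm e^k$ give $kT\le A_k(4\mathrm e\,kh)^k\le A_k(11kh)^k$. ∎

### S5 Proof of Theorem 3

Write $y=\sigma\sqrt{2\Lambda}$ and $h=h_\varepsilon=\mathrm e^{-y}$, so that $\varepsilon^2=\exp(-y^2/\sigma^2)$. Let $w(x)=\log\frac x{1-x}-\mu$. A single time has density

$$
f(x)=\frac{\exp(-w(x)^2/2\sigma^2)}{\sigma\sqrt{2\pi}\,x(1-x)},
$$

and $\pi_{\rm LN}$ has density $2f(r)f(t)$ on $\mathcal T$. Uniformly for $\rho$ in compact subsets of $(0,\infty)$,

$$
-w(\rho h)=y-\log\rho+\mu+O(h),\qquad w(1-\rho h)=y-\log\rho-\mu+O(h). \tag{6}
$$

We have $dx=x(1-x)\,dw$ and $x(1-x)\le C\mathrm e^{-|w|}$. For large $V$, it follows that

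$$
\int_{\{|w(x)|\le V\}}\frac{dx}{f(x)}\le C\int_0^V\exp\Big(\frac{w^2}{2\sigma^2}-2w\Big)dw\le CV\exp\Big(\frac{V^2}{2\sigma^2}-2V\Big). \tag{7}
$$

The last step uses that the exponent is convex, so it is largest at an endpoint.

**Upper bounds.** Fix $\tau,\eta>0$ and define

$$
J=[1-\mathrm e^\eta\tau h,\ 1-\tau h],\qquad I=[\mathrm e^\eta h/\tau,\ 1-\mathrm e^{\eta-2\mu}h/\tau].
$$

Let the path descend the launch edge to a uniform row $t\in J$ and follow that row to the diagonal. Its traffic $\nu$ has density $1/|J|$ on $\{t\in J,\ 0\le r\le t\}$. Choose $j$ so that $j\pi$ is the restriction of $\nu$ to $\{r\in I\}$. Since $\pi\ge2af(r)f(t)\,dr\,dt$, this is possible and

$$
\mathrm{Res}\le\frac1{2a|J|^2}\int_I\frac{dr}{f(r)}\int_J\frac{dt}{f(t)} .
$$

By (6), the maxima of $|w|$ on $J$ and on $I$ are

$$
V_J=y-\log\tau-\mu+O(h),\qquad V_I=y+\log\tau+\mu-\eta+O(h).
$$

Hence $V_I^2+V_J^2=2y^2-2\eta y+O(1)$. Using (7) twice gives

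$$
\varepsilon^2\,\mathrm{Res}\le C\,h^{-2}\,y^2\,h^4\,\mathrm e^{-\eta y/\sigma^2}=o(h^2).
$$

The other two costs satisfy

$$
\mathrm{Climb}\le\mathrm e^\eta\tau h,\qquad\mathrm{Gap}\le\frac{\mathrm e^\eta}\tau h+\Big(\frac{\mathrm e^{\eta-2\mu}}\tau-\tau\Big)_+h .
$$

Apply Thm. 1, let $\eta\to0$, and minimize over $\tau$. This gives $\limsup\omega/h\le\kappa_1$.

In statement 2, let the path follow the strip to $(\delta',1)$ before it descends. Charge the traffic on the strip to $\pi$ as well. This adds $O(1)$ to the resistance and removes the first term of the gap. Since $\varepsilon=o(h)$, we get $\limsup\omega/h\le\kappa_0$.

**Lower bounds.** Take $i=1$ and $\delta=0$ in statement 1, and $i=0$ in general. Fix $\eta>0$, put $S(r,t)=|w(r)|+|w(t)|\in[0,\infty]$, and define the continuous weight

$$
g=M\min\Big\{1,\frac{(S-2y-\eta)_+}\eta\Big\}\min\Big\{1,\frac{(r-\delta)_+}{h^2}\Big\}.
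$$

It vanishes on the off-diagonal part of $\pi'$. Under $\pi_{\rm LN}$, the variable $S$ is distributed as a maximum of four $\mathcal N(0,2\sigma^2)$ variables. Therefore

$$
\int_{\mathcal T\setminus\Delta}g^2\,d\pi\le4M^2\exp\Big(-\frac{(2y+\eta)^2}{4\sigma^2}\Big)=o(\varepsilon^2),
$$

and Lemma S1 applies for small $\varepsilon$.

Fix $K>1$. For any path, let $\tau h$ be the maximum of $1-t$ along it. Its vertical cost is at least $L\tau h$. If $\tau\ge K$, it costs at least $LKh$.

Otherwise, put $\bar\tau=\max(\tau,1/K)$. The path stays in $\{t\ge1-\bar\tau h\}$ and ends on the diagonal, so its first coordinate covers $[0,1-\bar\tau h]$. By (6), for small $\varepsilon$, we have $S\ge2y+2\eta$ at every point of the path with

$$
r\le\mathrm e^{-3\eta}h/\bar\tau\qquad\text{or}\qquad1-r\le\mathrm e^{-3\eta-2\mu}h/\bar\tau .
$$

At these points $g=M$ unless $r<\delta+h^2$. Consequently,

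$$
\frac{|\xi|_g}h\ge L\bar\tau+i\,\frac{M\mathrm e^{-3\eta}}{\bar\tau}+M\Big(\frac{\mathrm e^{-3\eta-2\mu}}{\bar\tau}-\bar\tau\Big)_+-\frac LK-Mh .
$$

The substitution $\bar\tau=\mathrm e^{-3\eta/2}\tau'$ shows that the first three terms sum to at least $\mathrm e^{-3\eta/2}\kappa_i$. By Lemma S1,

$$
\liminf_{\varepsilon\to0}\frac{\omega(\varepsilon)}{h}\ge\min\big\{LK,\ \mathrm e^{-3\eta/2}\kappa_i-L/K\big\}.
$$

Let $K\to\infty$ and $\eta\to0$.

**Statement 3.** The vertical path gives $\omega\le L$. For small $x>0$, take $g=(L/x)\min\{1,(2-r/x)_+\}$. Then

$$
\int_{\mathcal T\setminus\Delta}g^2\,d\pi\le L^2x^{-2}\,\pi_{\rm LN}(r\le2x)\to0\qquad(x\to0).
$$

A path either reaches $r=x$, at cost at least $L$, or ends below $t=x$, at cost at least $L(1-x)$. Apply Lemma S1 and let $x\to0$. ∎

### S6 Proof of Theorem 4

Keep $y=\sigma\sqrt{2\Lambda}$. Now $h$ is a free small parameter, and $b=\log(1/h)$.

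On $[h,1-h]$ we have $|w|\le b+|\mu|$. We may therefore take $\beta=C^{-1}\exp(-(b+|\mu|)^2/\sigma^2)$ in Prop. 1. For $4k^2h\le1$, this gives

$$
e(0,1)\le C\varepsilon\exp\Big(\frac b2+\frac{(b+|\mu|)^2}{2\sigma^2}\Big)+72A_k(11kh)^k, \tag{8}
$$

with $C$ independent of $k$.

For small $h$, the islands miss $\{r\ge1-h\}$, and $w(1-h)\ge b-|\mu|-1>0$. A pair in this set needs both independent times to be at least $1-h$. The Gaussian tail bound gives

$$
m_\pi(h)\le\pi(r\ge1-h,\ r<t)\le\exp\Big(-\frac{(b-|\mu|-1)^2}{\sigma^2}\Big). \tag{9}
$$

**Finite smoothness.** In (8), take $k=s$ and $b=y-|\mu|-(s+1)\sigma^2$. Then

$$
\frac{(b+|\mu|)^2}{2\sigma^2}=\Lambda-(s+1)y+O(1),
$$

so both terms are $O(\mathrm e^{-sy})$.

For the lower bound, take $b=y+|\mu|+2$. By (9), $m_\pi(h)=o(\varepsilon^2)$, and (4) gives $\omega\ge ch^s=c\,\mathrm e^{-s(|\mu|+2)}\mathrm e^{-sy}$.

If $\pi'$ is carried by the diagonal, then $\pi(Q_{0,h})$ is at most twice the right side of (9). We may then use $x=0$ in Lemma S2. For small $h$, that profile vanishes wherever $t-r\le1/2$, as claimed after the theorem.

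**Gevrey upper bound.** Take

$$
k=\lceil\Lambda\rceil,\qquad h=\min\{1/4,\ 1/(33A)\}\,k^{-(\gamma+1)}.
$$

Then $4k^2h\le1$, and

$$
A_k(11kh)^k\le(11Ak^{\gamma+1}h)^k\le3^{-k}\le\varepsilon.
$$

Since $b=(\gamma+1)\log\Lambda+O(1)$, inequality (8) gives the upper bound.

**Gevrey lower bound.** Set

$$
D=\frac A8\Big(\frac\Lambda{2\gamma+2}\Big)^{\gamma+1},\qquad n=2\lceil\log^3\Lambda\rceil,\qquad N(x)=\bigg(\frac{\sin(\sqrt{Dx}/n)}{\sqrt{Dx}/n}\bigg)^n .
$$

Take $\varepsilon$ small enough that $D\ge1$. The function $N$ is entire. For $x\ge0$, it satisfies $0\le N\le1$ and $N(x)=\mathbb E\cos(U\sqrt{Dx})$, where $U$ is the average of $n$ independent uniform variables on $[-1,1]$.

For $k\ge1$, let $U_k$ have density proportional to $(1-\theta^2)^{k-1}$ on $[-1,1]$. Comparing power series gives Poisson's formula

$$
\frac{d^k}{dx^k}\cos\sqrt x=(-1)^k\frac{k!}{(2k)!}\,\mathbb E\cos(U_k\sqrt x).
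$$

Since $|U|\le1$ and $k!/(2k)!\le1/k!$, we obtain

$$
|N^{(k)}(x)|\le D^k/k!\qquad(x\ge0,\ k\ge0). \tag{10}
$$

Define

$$
\phi(r,t)=\int_r^t(t-\rho)\,N(1-\rho)\,d\rho .
$$

Then $\partial_r\phi=-(t-r)N(1-r)$, $|\partial_t\phi|\le1$ and $\partial_t^2\phi=N(1-t)$. By (10) and Leibniz's rule, every derivative of order $k\ge1$ is at most

$$
(k+k^3)\,D^k/k!\le2(8D)^k/k!
$$

in absolute value on $\mathcal T$. Dividing by the bound that defines $\mathcal G^\gamma$,

$$
\frac{2(8D)^k/k!}{A^k(k!)^\gamma}=2\bigg(\frac{(\Lambda/(2\gamma+2))^k}{k!}\bigg)^{\gamma+1}\le2\,\mathrm e^{\Lambda/2}.
$$

So the profile $\alpha\phi$ lies in $\mathcal G^\gamma$ whenever $0\le\alpha\le\sqrt\varepsilon/2$.

Now let $h=9n^2/D$, so that $b=(\gamma+1+o(1))\log\Lambda$. For $x\ge h$ we have $N(x)\le3^{-n}$. Also, $\partial_r\phi$ vanishes on $\Delta$ and is at most $1$ in absolute value. By (9) and the choice of $n$, for small $\varepsilon$,

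$$
\int|\partial_r\phi|^2d\pi\le\pi(r\ge1-h,\ r<t)+9^{-n}\le B^2,\qquad B^2:=2\exp\Big(-\frac{(b-|\mu|-1)^2}{\sigma^2}\Big).
$$

Choose $\alpha=\varepsilon/B$. This is $\varepsilon^{1-o(1)}$, so it is at most $\sqrt\varepsilon/2$ for small $\varepsilon$. The residual of $\alpha\phi$ is at most $\varepsilon$.

Finally, (10) gives $N(x)\ge1-Dx$, so

$$
\phi(0,1)=\int_0^1xN(x)\,dx\ge\int_0^{1/D}x(1-Dx)\,dx=\frac1{6D^2}.
$$

Since $\log D=O(\log\Lambda)$,

$$
\omega(\varepsilon;\mathcal G^\gamma)\ge\frac\varepsilon{6D^2B}=\varepsilon\exp\Big(\Big(\frac{(\gamma+1)^2}{2\sigma^2}+o(1)\Big)\log^2\Lambda\Big). \qquad∎
$$

### S7 Proof of Proposition 2

Put $\varsigma_r^2=r^2+(1-r)^2\in[\frac12,1]$. For standard Gaussian data, the velocity is $v^0=z\dot\varsigma_r/\varsigma_r$ and the jump is $X_{u^0}=z\varsigma_t/\varsigma_r$. The one-step sample is standard Gaussian.

Let $p$ have density $1+\frac12\sin\theta x$ with respect to $\mathcal N(0,1)$. Under Gaussian data, the law of $x_1$ given $x_r=z$ is $\mathcal N\big(rz/\varsigma_r^2,\ (1-r)^2/\varsigma_r^2\big)$. Reweighting this law and integrating by parts gives the velocity for $p$:

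$$
v-v^0=\frac{\theta(1-r)}{\varsigma_r^2}\cdot\frac{G_r\cos(\theta rz/\varsigma_r^2)}{2+G_r\sin(\theta rz/\varsigma_r^2)},\qquad G_r=\exp\Big(-\frac{\theta^2(1-r)^2}{2\varsigma_r^2}\Big).
$$

This difference is smooth and bounded, so the assumptions of §3.1 hold.

The residual of $u^0$ under $p$ is $R=-(\varsigma_t/\varsigma_r)(v-v^0)$. With $x=\theta(1-r)$, it satisfies $R^2\le8x^2\mathrm e^{-x^2}\le6\mathrm e^{-x^2/2}$. Hence

$$
\ell(u^0)^2\le6\,\pi(r\ge1-h)+6\exp(-\theta^2h^2/2).
$$

Take $h=\mathrm e^{-|\mu|-2}h_\varepsilon$ and $\theta=3\sqrt\Lambda/h$. The first term is $o(\varepsilon^2)$, by (9) for $\pi_{\rm LN}$ and the hypothesis on the marginal. The second term is $6\varepsilon^{9/2}$. So $\ell(u^0)\le\varepsilon$ for small $\varepsilon$.

Testing against the $1$-Lipschitz function $\theta^{-1}\sin\theta x$ gives

$$
W_2\big(\mathcal N(0,1),p\big)\ge W_1\big(\mathcal N(0,1),p\big)\ge\frac{1-\mathrm e^{-2\theta^2}}{4\theta}\ge c\,\frac{h_\varepsilon}{\sqrt\Lambda}. \qquad∎
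$$
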